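# A Takens theorem for derivative models of time-series generated by delay equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy and neural predictors of the Mackey–Glass time-series assume that its future values and its derivatives are functions of finitely many equally spaced past values. Takens' theorem is usually quoted in support, but it requires a generic observation function, whereas here the solution itself is observed. This paper proves the corresponding theorem for delay equations. For any $m$ prescribed instants and a generic equation $x'(t)=F(x(t),x(t-\tau))$, the values of $x$ at these instants determine the solution on every compact invariant set of Lyapunov dimension less than $m/2$. Consequently, a generic smooth delay equation obeys on its attractor an exact finite autoregression and a scalar ordinary differential equation of finite order. Disturbed fuzzy systems with a fixed number of inputs then predict the series and its derivatives to any accuracy. For generic equations near the Mackey–Glass benchmark, 36 inputs suffice.

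## 1. Introduction

Most nonlinear forecasting methods fit a relation
$$x(t+h)=f\big(x(t),x(t-h),\dots,x(t-(m-1)h)\big).\tag{1}$$
Salgado and Azevedo Perdicoúlis (2022) also model the successive derivatives of $x$ as functions of lagged values. They do so with a disturbed fuzzy system (DFS), and forecast by a Taylor method. Their approximation results take the existence of these functions as given. Their test series, the Mackey–Glass benchmark, comes from a delay equation
$$x'(t)=F\big(x(t),x(t-\tau)\big),\tag{2}$$
whose state space has infinite dimension. If two solutions on the attractor have the same inputs and different futures, then no number of rules can make the uniform error small. The first question is therefore whether (1) holds for any finite $m$.

In finite dimensions, Takens (1981), Aeyels (1981) and Sauer et al. (1991) showed that more than $2d$ readings of a *generic observation function* determine the state on a set of dimension $d$. Robinson (2005), Gutman (2015) and Kalantarov et al. (2021) obtained versions that apply in infinite dimensions, again by perturbing the observation. These results leave open the particular observation $x(t)$, which is the one used in computations, for example by Dellnitz et al. (2015). Kukavica and Robinson (2004) keep point values, but their conclusion holds for *almost every* choice of instants and says nothing about equally spaced ones. Navarrete and Viswanath (2018) fix the observation and perturb the dynamics. They treat maps of $\mathbb R^n$ and need $4n+2$ readings, a number governed by the ambient dimension.

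In this paper the observation, the instants and the delay are all fixed, and only the function $F$ of two variables is perturbed. The threshold keeps its classical form $m>2d$, where $d$ is now the Lyapunov dimension. To our knowledge, no finite threshold was previously known in this setting.

The main difficulty is that the attractor moves with $F$, in general not even continuously, and there is no finite-dimensional phase space on which to count dimensions. We disturb $F$ by rapid waves with random phases. After a change of variable, the disturbed dynamics does not depend on the phases, to any prescribed order. The phases thus act only on the observation, and a count in the manner of Sauer et al. (1991) becomes possible.

Section 2 constructs the disturbed equation and the change of variable. Section 3 proves the embedding theorem. Section 4 derives the derivative models and the convergence of the fuzzy predictor. Section 5 treats the Mackey–Glass family, and Section 6 states what remains open.

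## 2. The disturbed delay system

Fix $\tau>0$ and distinct instants $t_1,\dots,t_m$. The space $C^\varrho(\mathbb R^2)$, $1\le\varrho\le\infty$, carries the topology of locally uniform convergence of derivatives. A property is *generic* if it holds on a countable intersection of open dense sets.

A *solution* always means a bounded solution of (2) defined on all of $\mathbb R$. Sets of solutions carry the locally uniform topology, and *invariant* means invariant under all shifts $S^tx=x(t+\cdot)$. With $F=F(u,v)$, put
$$\gamma_x(t)=(x(t),x(t-\tau)),\qquad a_x=F_u\circ\gamma_x,\qquad b_x=F_v\circ\gamma_x .$$
The order of vanishing at $t$ is written $\operatorname{ord}_t$.

**Remark 1.** Let $F_n\to F$, and let $x_n$ be solutions for $F_n$ with values in a compact interval $I$. By the Arzelà–Ascoli theorem, a subsequence converges to a solution for $F$, with all derivatives if $\varrho=\infty$. Hence a closed set of pairs $(F,x)$ or triples $(F,x,y)$, with solutions valued in $I$, projects to a closed set of functions $F$.

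**Remark 2.** The *chain* $X(t)=(x(t-k\tau))_{k\ge0}$ of a solution satisfies the ordinary differential equation (ODE) $X_k'=F(X_k,X_{k+1})$ in $\ell^\infty$. This ODE is locally Lipschitz, so $x$ is constant if $x'(t-k\tau)=0$ for some $t$ and all $k\ge0$. If $F$ is a polynomial, the ODE is analytic, and so is $x$.

**Remark 3.** Let $F$ be smooth and $F(\gamma_x(0))\neq0$. Near $t=0$ the curve $\gamma_x$ is a graph $v=g_x(u-x(0))$. Since $x'=F(x,g_x(x-x(0)))$, the value $x(0)$ and the Taylor series of $g_x$ determine the Taylor series of $x$.

### 2.1 Regular equations

**Definition 1 (Regularity).** A function $F\in C^\infty$ is *regular* if:

- (R1) distinct solutions have distinct Taylor series at $0$;
- (R2) for every solution $x$, all zeros of $b_x$ have finite order;
- (R3) no nonconstant solution has a period that is a positive rational multiple of some $|t_i-t_j|$.

**Lemma 1.** *A generic $F\in C^\infty$ is regular.*

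*Proof.* Fix $n$ and consider solutions with values in $[-n,n]$. By Remark 1, the following two sets of functions $F$ are closed:

- those having solutions $x,y$ with the same Taylor series at $0$ and $\max_{[-n,n]}|x-y|\ge1/n$;
- those having a solution with $\operatorname{ord}_0b_x=\infty$.

Consider polynomials $F$ for which $F(e,e)=F_v(e,e)=0$ has no real root $e$. They are dense: add a constant to make the zeros of $F(e,e)$ finite in number, and then add a small multiple of $v-u$. Their solutions are analytic, so they avoid the first set. If such an $F$ were in the second set, then $b_x\equiv0$ and $x''=a_xx'$. So $x$ would be monotone, and its limit would be a root $e$. Both sets are therefore nowhere dense, and (R1), (R2) are generic.

For (R3) we use a transversality argument of the kind in Mallet-Paret (1977). It suffices to exclude one least period $T$. Let $F_*$ satisfy (R1) and (R2), and let $x_*$ be a nonconstant solution of least period $T$.

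If $x_*'$ vanished to infinite order at $t$, then $x_*''=a_{x_*}x_*'+b_{x_*}x_*'(\cdot-\tau)$ and (R2) would give the same at every $t-k\tau$, contrary to Remark 2. So the zeros of $x_*'$ are isolated. By (R1) and Remark 3, the pairs $(t,s)$ with $t\not\equiv s \pmod T$, $\gamma_{x_*}(t)=\gamma_{x_*}(s)$ and $x_*'(t)\ne0$ are isolated too. Thus $\gamma_{x_*}$ is injective on $\mathbb R/T\mathbb Z$ outside a countable set.

Let $\Phi(F,x)=x'-F\circ\gamma_x$, acting from $C^1$ to $C^0$ functions of period $T$. Its $x$-derivative at $(F_*,x_*)$ is Fredholm of index zero. The annihilator of its range consists of periodic solutions $\psi$ of the adjoint equation. If $\int_0^T\psi\,\varphi(\gamma_{x_*})\,dt=0$ for all smooth $\varphi$, the injectivity just proved gives $\psi=0$. So there is a finite-dimensional space $E\subset C^\infty$ such that, near $(F_*,x_*)$, the derivative of $\Phi$ in the directions $E\times C^1$ is onto and $x$ is nonconstant.

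For any $F$, the zeros $(\varphi,x)$ of $\Phi(F+\varphi,x)$ in that neighbourhood form a manifold of dimension $\dim E$. Its projection to $E$ is everywhere critical, because $(0,x')$ is a tangent vector. By Sard's theorem the image is null. Hence the zeros of $\Phi$ in a smaller closed neighbourhood project to a closed set with empty interior. Countably many such neighbourhoods cover all the pairs $(F_*,x_*)$. ∎

### 2.2 Dimension of approximate solutions

A linear equation $\xi'=a(t)\xi+b(t)\xi(t-\tau)$ has evolution operators $U(t,s)$ on $H=\mathbb R\times L^2(-\tau,0)$, which are compact for $t-s\ge\tau$. If $s_1\ge s_2\ge\cdots$ are the singular values of $U$, put
$$\Pi_d(U)=s_1\cdots s_l\,s_{l+1}^{d-l},\qquad l<d\le l+1.$$
This function is submultiplicative and continuous in the operator norm.

**Definition 2 (Lyapunov dimension).** For $T\in\{\tau,2\tau,\dots\}$, the linear equation is *$(T,d)$-contracting* if $\Pi_d(U(t+T,t))\le\frac12$ for all $t$. A solution $x$ is called so if the equation with coefficients $a_x,b_x$ is. For a compact invariant set $\Lambda$, $\dim_L\Lambda$ is the infimum of those $d>0$ for which, with some $T$, all $x\in\Lambda$ are $(T,d)$-contracting.

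This is the usual uniform Lyapunov dimension. The contraction property persists when $d$ increases. The next bound, which follows the adapted-norm method of Anikushin (2023), shows that $\dim_L\Lambda$ is always finite.

**Lemma 2.** *If $a_x\le\bar a$ and $|b_x|\le L$ on $\Lambda$, with $L>0$, then for every $\beta>0$*
$$\dim_L\Lambda\le1+\tau\mu/\beta,\qquad \mu=\max(0,\bar a+Le^\beta).$$

*Proof.* Use the equivalent norm $\|\xi_t\|^2=\xi(t)^2+Le^\beta\int_{-\tau}^0e^{2\beta\theta/\tau}\xi(t+\theta)^2d\theta$. Differentiating and completing a square gives
$$\tfrac12\tfrac d{dt}\|\xi_t\|^2\le(\mu+\beta/\tau)\,\xi(t)^2-(\beta/\tau)\|\xi_t\|^2 .$$
An orthonormal family satisfies $\sum_i\xi_i(t)^2\le1$. By Liouville's trace formula, $k$-volumes grow at rate at most $\mu-(k-1)\beta/\tau$. Interpolate between consecutive integers $k$. ∎

We next adapt the covering argument of Douady and Oesterlé (1980) and Chepyzhov and Ilyin (2004) to functions that satisfy only
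$$\big|z'(t)-F(\gamma_z(t))-G\big(z(t),z(t-\tau),\dots,z(t-k\tau)\big)\big|\le r,\qquad t\in\mathbb R.\tag{3}$$

**Lemma 3.** *Fix $F\in C^2$, a compact interval $I$, $k\ge1$, $T_0\ge k\tau$, $T$ and $0<d<d'$. There are $\eta,C>0$ with the following property. Let $0<r<1$, and let $G:I^{k+1}\to[-1,1]$ be $\eta$-Lipschitz. Let $\mathcal Z$ be a set of $C^1$ functions $z:\mathbb R\to I$ satisfying (3). Suppose that for each $z$, the pair $\nabla F\circ\gamma_z$ is uniformly $\eta$-close to the coefficients of some $(T,d)$-contracting equation. Then $\mathcal Z$ is a union of at most $Cr^{-d'}$ sets of diameter at most $Cr$ in $C[-T_0,0]$.*

*Proof.* We may assume $r$ small. Fix $d<d_1<d'$, the integer $l$ with $l<d\le l+1$, and a small $\kappa>0$ to be specified. Take a multiple $T'$ of $T$ such that $\Pi_d(U)\le\kappa$ for all the operators $U=U(t+T',t)$ concerned. Their norms are uniformly bounded, so there is $\theta_0\in(0,1]$ with $\max(1,\|U\|)^l\theta_0^{d-l}\le\kappa$. Then $\theta'=\max(s_{l+1},\theta_0)$ satisfies
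$$\theta'^{\,d}\prod_{i\le l}\max(1,s_i/\theta')\le\kappa .$$
Round $\theta'$ up to a power of two, $\theta\le2\kappa^{1/d}$. The image of the unit ball under $U$ is covered by at most $C_d\kappa\theta^{-d}$ balls of radius $2\theta$.

Divide $(-\infty,0]$ into blocks $[t,t+T'+T_0]$. On each block, label each $z$ by the number $\theta$ of its linear equation. Consider a subset of $\mathcal Z$ with a common label $\theta$ and with diameter at most $\rho$ on $[t-T_0,t]$. Fix a member $z^\circ$, with its linear equation. For another member $z$, let $\xi$ solve this linear equation with the history of $z-z^\circ$ at time $t$. By Gronwall's inequality, on the block,
$$|z-z^\circ-\xi|\le C(T')(\rho^2+\eta\rho+r)\le\theta_0\rho ,$$
provided that $\eta$ is small and $C_1r\le\rho\le\rho_0$, for suitable constants $C_1,\rho_0$.

The subset therefore splits into at most $C_d\kappa\theta^{-d}$ parts of diameter at most $C_0\theta\rho$ on the last $T_0$ time units of the block. Here $C_0$ does not depend on $\kappa$ or $T'$. Choose $\kappa$ so that $C_0\theta\le\frac12$ always, and so that
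$$C_d\,\kappa\, C_0^{d_1}\sum_{\theta=1,\frac12,\frac14,\dots}\theta^{d_1-d}\le1 .$$
Assign the size $C_0\theta\rho$ to each part. Splitting a set by labels, and then as above, does not increase the sum of the $d_1$th powers of the sizes.

The functions $z$ are uniformly bounded and uniformly Lipschitz. On any window of length $T_0$ they can thus be divided into a fixed number of sets of size $\rho_0$. Start the splitting $j$ blocks before time $0$, and discard parts of size less than $C_1r$. At time $0$ there remain $O(r^{-d_1})$ parts. For a given $z$, take the largest $j\ge0$ for which $z$ is not discarded. Then $j=O(\log(1/r))$, and the final size is less than $C_1r/(C_0\theta_0)$. Summing over $j$ proves the lemma. ∎

### 2.3 The disturbed equation

**Definition 3 (Wave disturbance).** Let $F\in C^\infty$. For $w=1,\dots,q$, fix a real amplitude $\chi_w\in C_c^\infty(\mathbb R^2)$ and a frequency $\lambda_w>0$. For phases $\alpha\in\mathbb T^q=(\mathbb R/2\pi\mathbb Z)^q$, put
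$$F_\alpha=F+\varepsilon\varphi_\alpha,\qquad \varphi_\alpha(u,v)=\sum_w\chi_w(u,v)\cos(\omega\lambda_wu+\alpha_w),\qquad\varepsilon=\omega^{-M}.$$
Here $M\ge2$ is an integer. As $\omega\to\infty$, $F_\alpha\to F$ in $C^{M-1}$, uniformly in $\alpha$.

**Assumption 1 (No resonance up to order $K$).** For $1\le n\le K$, signs $\varsigma_i=\pm1$, indices $w_i$ and points $p_i\in\operatorname{supp}\chi_{w_i}$,
$$\sum_{i=1}^n\varsigma_i\lambda_{w_i}F(p_i)\ne0\quad\text{unless}\quad\sum_{i=1}^n\varsigma_i\alpha_{w_i}\ \text{vanishes identically in }\alpha .$$

In particular, $F$ has no zero on the supports. For functions of finitely many coordinates of $X=(X_0,X_1,\dots)$, define
$$\sigma X=(X_1,X_2,\dots),\qquad V=\sum_lF(X_l,X_{l+1})\,\partial_l,\qquad\mathcal L\Psi=V\Psi-F_u\Psi-F_v\,\Psi\circ\sigma ,$$
where $F_u,F_v$ are evaluated at $(X_0,X_1)$. Given an amplitude $\chi$, define real functions $e_{n,k}=e_{n,k}[\chi]$, equal to zero unless $0\le k<n$, by
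$$e_{1,0}=\frac{\chi(X_0,X_1)}{F(X_0,X_1)},\qquad e_{n+1,k}=\frac{F_ue_{n,k}-Ve_{n,k}+F_v\,e_{n,k-1}\circ\sigma}{F(X_k,X_{k+1})}.\tag{4}$$
Each $e_{n,k}$ is linear in the derivatives of $\chi$ at $(X_k,X_{k+1})$, and is set to zero when that point is outside $\operatorname{supp}\chi$. With $N=MK$, put
$$E_w(X)=\sum_{n=1}^N(\mathrm i\omega\lambda_w)^{-n}\sum_{k<n}e_{n,k}[\chi_w](X)\,e^{\mathrm i\omega\lambda_wX_k}.\tag{5}$$
By (4), $\mathcal LE_w=\chi_w(X_0,X_1)e^{\mathrm i\omega\lambda_wX_0}+O(\omega^{-N})$. Here and below, estimates hold as $\omega\to\infty$, uniformly in $\alpha$ and in bounded $X$.

The next lemma is a form of higher-order averaging (Bogoliubov and Mitropolsky, 1961). Its essential feature is that $G$ does not depend on the phases.

**Lemma 4.** *Let Assumption 1 hold. There are an integer $k\geq1$, independent of $\omega$, and smooth real functions $\Psi_\alpha=\sum_{n=1}^K\varepsilon^n\Psi_n$ and $G$ of $X_0,\dots,X_k$, with $G$ independent of $\alpha$, such that:*

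1. *$\Psi_n$, $\partial_\alpha\Psi_n$ and their first $X$-derivatives are $O(1)$, and $G$ is $O(\varepsilon\omega)$ in $C^1$;*
2. *$\Psi_1=-\sum_w\operatorname{Re}(e^{\mathrm i\alpha_w}E_w)$;*
3. *given a compact interval $I$, for large $\omega$ and every solution $x$ for $F_\alpha$ with values in $I$, the function $z(t)=x(t)+\Psi_\alpha(X(t))$ satisfies (3) with $r=\varepsilon^K$.*

*Proof.* A *term of length $n$ and degree $\mu\in\mathbb Z$* is an expression
$$\omega^\mu c(X)e^{\mathrm i\Theta},\qquad\Theta=\sum_{i=1}^n\varsigma_i(\omega\lambda_{w_i}X_{l_i}+\alpha_{w_i}).$$
Here $c$ is a smooth function of finitely many coordinates, independent of $\omega$ and $\alpha$, and supported where $(X_{l_i},X_{l_i+1})\in\operatorname{supp}\chi_{w_i}$ for all $i$. Let $\mathcal S(n,\mu)$ consist of the finite sums of terms of length $n$ and degree at most $\mu$. Products add lengths and degrees, the shift $\sigma$ preserves both, and an $X$-derivative raises the degree by at most one.

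Take a term of length $n\le K$ whose $\Theta$ depends on $\alpha$. By Assumption 1, $V\Theta=\omega\vartheta(X)$ with $\vartheta\ne0$ on $\operatorname{supp}c$. Hence
$$\mathcal L\Big(\omega^{\mu-1}\frac c{\mathrm i\vartheta}e^{\mathrm i\Theta}\Big)=\omega^\mu ce^{\mathrm i\Theta}+\text{terms of degree }\mu-1 .$$
The new terms have the same length and the same dependence on $\alpha$. By iteration, the given term equals $\mathcal L\Psi+O(\omega^{-N})$ for some $\Psi\in\mathcal S(n,\mu-1)$.

For the moment treat $\varepsilon\in[0,1]$ as independent of $\omega$. Put $\Psi=\sum_{n=1}^K\varepsilon^n\Psi_n$, $G=\sum_{n=1}^K\varepsilon^nG_n$, $Z_l=X_l+\Psi\circ\sigma^l$ and $\varphi=\varphi_\alpha(X_0,X_1)$. Along a solution for $F_\alpha$, the expression inside the modulus in (3) equals
$$D=V\Psi+\varepsilon\varphi+\varepsilon\sum_l(\varphi\circ\sigma^l)\,\partial_l\Psi-\big[F(Z_0,Z_1)-F(X_0,X_1)\big]-G(Z).$$
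We construct $\Psi_n\in\mathcal S(n,-1)$ and $G_n\in\mathcal S(n,0)$ by induction. The coefficient of $\varepsilon^n$ in $D$ is $\mathcal L\Psi_n-G_n+H_n$, where $H_n$ involves only lower indices. Moreover $H_n\in\mathcal S(n,0)$. Indeed, each $\partial_l\Psi_j$ has degree at most zero, and in the expansion of $G(Z)$ each derivative of $G_j$ comes with a factor of degree at most $-1$.

Let $G_n$ be the mean of $H_n$ over $\alpha$. Only $\alpha$-dependent terms remain in $H_n-G_n$, so we can choose $\Psi_n$ with $\mathcal L\Psi_n=G_n-H_n+O(\omega^{-N})$, and take its real part. Since $H_1=\varphi$, the choice in item 2 is allowed.

The derivative $\partial_\varepsilon^{K+1}D$ is bounded uniformly in $\omega$, because each derivative of $G_j$ costs a factor $\omega$ while every $\varepsilon$-derivative of $Z$ is $O(1/\omega)$. Thus $D=O(\varepsilon\omega^{-N}+\varepsilon^{K+1})$. For $\varepsilon=\omega^{-M}$ this is $O(\varepsilon^{K+1})$, which gives item 3. Item 1 follows from the degrees. ∎

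## 3. Sufficient condition for $m$ samples to determine the series

We first show that the waves act independently on distinct solutions (Lemmas 5 and 6). This cannot be read from the leading term of (5). When the sampling step is $\tau$, for instance, two solutions with equal samples pass through the same points of the $(u,v)$-plane at all sampling instants but the earliest. Lemma 7 then turns independence into a probability estimate, and Theorem 1 combines it with Section 2.

**Lemma 5.** *Let $g_0,g_1,\ldots\in\mathbb R[[s]]$ be a finite or infinite family of distinct series. Let $j_i\in\mathbb R((s))$, with $\operatorname{ord}j_i\to\infty$ if the family is infinite. If $\sum_ij_ig_i^\beta=0$ for all integers $\beta\ge0$, then every $j_i$ is zero.*

*Proof.* Suppose $j_0\ne0$. Call an integer $\ell\ge0$ admissible if $\operatorname{ord}j_i>\operatorname{ord}j_0$ for all $i\ne0$ with $\operatorname{ord}(g_i-g_0)\ge\ell$. Large $\ell$ are admissible.

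Let $\ell\ge1$ be admissible, and let $\mathcal I$ be the finite set of indices $i$ with $\operatorname{ord}(g_i-g_0)=\ell-1$ and $\operatorname{ord}j_i\le\operatorname{ord}j_0$. Replace every $j_i$ by
$$j_i\prod_{l\in\mathcal I}\frac{g_i-g_l}{g_0-g_l}.$$
The hypotheses persist and $j_0$ is unchanged. The product vanishes for $i\in\mathcal I$, and it has nonnegative order whenever $\operatorname{ord}(g_i-g_0)\ge\ell-1$. So $\ell-1$ becomes admissible. After finitely many steps $0$ is admissible, which contradicts $\sum_ij_i=0$. ∎

The recursion (4) also defines $e_{n,k}[v^\beta](X)$ wherever $F(X_k,X_{k+1})\ne0$.

**Lemma 6.** *Let $F$ be regular. Let $y_i$ be finitely many distinct nonconstant solutions, with chains $Y_i$, and let $c_i$ be real numbers, not all zero. Then there are a point $p$ with $F(p)\ne0$ and integers $\beta\ge0$, $n\ge1$ such that*
$$\sum_{(i,k):\ \gamma_{y_i}(-k\tau)=p}c_i\,e_{n,k}[v^\beta](Y_i(0))\ne0 .\tag{6}$$

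*Proof.* Along a solution $y$, define smooth kernels
$$R_0(t,s)=\exp\int_s^ta_y,\qquad R_k(t,s)=\int_{s+k\tau}^tR_0(t,\theta)\,b_y(\theta)\,R_{k-1}(\theta-\tau,s)\,d\theta .$$
With $R_{-1}=0$, they satisfy $(\partial_t-a_y(t))R_k(t,s)=b_y(t)R_{k-1}(t-\tau,s)$. Also $R_k(t,t-k\tau)=0$ for $k\ge1$. It follows that, where $y'(t-k\tau)\neq0$,
$$e_{n,k}[\chi](Y(t))=\Big(-\frac1{y'(s)}\partial_s\Big)^{n-1}\frac{R_k(t,s)\,\chi(\gamma_y(s))}{y'(s)}\bigg|_{s=t-k\tau}.\tag{7}$$
Indeed, the two sides agree for $n=1$, and differentiating the right side in $t$ gives the recursion (4).

For small $s<0$, the value $R_k(0,s-k\tau)$ is the integral, over $s\le\theta_k\le\dots\le\theta_1\le0$, of $\prod_{l=1}^kb_y(\theta_l-(l-1)\tau)$ times a positive smooth factor. By (R2) the integrand has constant sign. With $z=S^{-k\tau}y$, the order of $R_k(0,s-k\tau)$ at $s=0$ is therefore exactly
$$\sum_{l=1}^k\big(1+\operatorname{ord}_{l\tau}b_z\big).\tag{8}$$

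Say $c_1\ne0$. By Remark 2 there is $k_1\ge0$ with $y_1'(-k_1\tau)\ne0$. Put $p=\gamma_{y_1}(-k_1\tau)$. For each pair $(i,k)$ in (6), let $z=S^{-k\tau}y_i$, and use $\zeta=z(s)-z(0)$ as local variable. Let $j_{i,k}\in\mathbb R[[\zeta]]$ be the Taylor series of $R_k(0,s-k\tau)/z'(s)$, with the kernel of $y_i$. By (7), $e_{n,k}[v^\beta](Y_i(0))$ is $(-1)^{n-1}(n-1)!$ times the coefficient of $\zeta^{n-1}$ in $j_{i,k}\,g_z^\beta$.

For each $z$, let $j_z=\sum c_ij_{i,k}$, summed over the pairs $(i,k)$ that give $z$. Since $\operatorname{ord}j_{i,k}\ge k$, these sums converge formally, and only finitely many $j_z$ have order below a given bound. If (6) failed for all $\beta$ and $n$, we would have $\sum_zj_zg_z^\beta=0$ for all $\beta$. The series $g_z$ are distinct by (R1) and Remark 3, so Lemma 5 would give $j_z=0$ for every $z$.

For fixed $z$, however, each $k$ occurs with at most one $i$, and (8) increases strictly with $k$. The nonzero terms of $j_z$ thus have distinct orders. Hence $j_z\ne0$ for $z=S^{-k_1\tau}y_1$, a contradiction. ∎

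**Lemma 7.** *Let $W_1,\dots,W_q\in\mathbb C^m$ have norms at most $1/m$, and let their indices be divided into $mJ$ groups. Let $0<\delta<1$. Suppose that, for every unit vector $c\in\mathbb R^m$, each group contains an index $w$ with $|c\cdot W_w|\ge\delta$. Put $\Gamma(\alpha)=\sum_w\operatorname{Re}(e^{\mathrm i\alpha_w}W_w)$ and $s=\delta^{2m}$. If $\mathcal E\subset\mathbb T^q$ satisfies*
$$|\Gamma(\alpha)-\Gamma(\tilde\alpha)|\le\rho+\tfrac s4|\alpha-\tilde\alpha|\qquad(\alpha,\tilde\alpha\in\mathcal E),$$
*then the closure of $\mathcal E$ has Haar probability at most $m\delta^J+C(m,q)(\rho/s^2)^m$.*

*Proof.* We may assume $\mathcal E$ closed. The column $\partial\Gamma/\partial\alpha_w$ depends only on $\alpha_w$. Select $m$ columns in $m$ stages, using $J$ new groups at each stage.

At a given stage, take a unit vector $c$ orthogonal to the columns already selected. In each new group take an index with $|c\cdot W_w|\ge\delta$. For each of these indices, independently, $|c\cdot\partial\Gamma/\partial\alpha_w|<\delta^2$ has probability at most $\delta$. If the reverse inequality holds for one of them, select that column. So, outside a set of probability $m\delta^J$, some $m\times m$ submatrix of $D\Gamma$ has determinant at least $s$ in modulus. Its norm is at most one, so its least singular value is at least $s$.

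Fix a choice of $m$ indices and the values of the other phases. Divide the remaining torus into $O(s^{-m})$ cubes of diameter at most $s/2$. Consider a cube containing a point where this submatrix has least singular value at least $s$. On the cube, $|\Gamma(\alpha)-\Gamma(\tilde\alpha)|\ge\frac s2|\alpha-\tilde\alpha|$. The part of $\mathcal E$ in it therefore has diameter at most $4\rho/s$. Sum over the cubes, integrate over the other phases, and sum over the choices of indices. ∎

**Theorem 1.** *Fix $\tau>0$, $1\le\varrho\le\infty$ and any distinct instants $t_1,\dots,t_m$. For generic $F\in C^\varrho(\mathbb R^2)$, the map*
$$x\mapsto\big(x(t_1),\dots,x(t_m)\big)$$
*is a topological embedding of every compact invariant set $\Lambda$ of solutions of (2) with $2\dim_L\Lambda<m$.*

*Proof.* By compactness, only injectivity is needed. By invariance, we may assume $t_j\le0$. Let $\varrho=\infty$ until the last paragraph.

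Fix an interval $I$ with integer endpoints, a multiple $T$ of $\tau$, and a rational $d\in(0,m/2)$. There are countably many such choices. Let $\mathcal B$ be the closed set of triples $(F,x,y)$ in which $x,y$ are $(T,d)$-contracting solutions for $F$, with values in $I$, and $x(t_j)=y(t_j)$ for all $j$. We must show that a generic $F$ occurs in no such triple with $x\ne y$.

Fix $(F_*,x_*,y_*)\in\mathcal B$ with $F_*$ regular and $x_*\ne y_*$.

**Step 1: the $m$ equalities are independent.** The two solutions are not both constant, since they have a sample in common. Say $x_*$ is nonconstant. For $c\in\mathbb R^m\setminus\{0\}$, consider the formal combination of solutions
$$\sum_jc_j\big([S^{t_j}x_*]-[S^{t_j}y_*]\big).$$
We claim that some nonconstant solution has a nonzero coefficient in it. Suppose not. By (R3), the solutions $S^{t_j}x_*$ are distinct. Then $y_*$ is nonconstant, the $S^{t_j}y_*$ are distinct, and
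$$\{S^{t_j}x_*:c_j\ne0\}=\{S^{t_j}y_*:c_j\ne0\}.$$
So $y_*=S^sx_*$ for some $s=t_i-t_j\ne0$, and $S^s$ permutes this finite set. A multiple of $|s|$ is then a period of $x_*$, contrary to (R3).

A *site* is a choice of $j$, of $k\ge0$, and of one of the two solutions in a triple. Its *location* is $\gamma_x(t_j-k\tau)$ or $\gamma_y(t_j-k\tau)$. For $F_*(p)\neq0$, define linear forms
$$\ell_{p,\beta,n}(c)=\sum c_j\,e_{n,k}[v^\beta](X(t_j))-\sum c_j\,e_{n,k}[v^\beta](Y(t_j)).\tag{9}$$
The sums run over the sites of $x$ and of $y$, respectively, that have $k<n$ and are located at $p$ for the fixed triple. By the claim and Lemma 6, at the fixed triple these forms have no common zero $c\ne0$. Finitely many of them suffice. So there are a finite set $\mathcal P$, an integer $n_0$ and $c_0>0$ with
$$\max_{p\in\mathcal P,\ \beta,n\le n_0}|\ell_{p,\beta,n}(c)|>c_0\qquad(|c|=1).\tag{10}$$
From now on only sites with $k<n_0$ are considered. We may assume that each $p\in\mathcal P$ is the location of such a site.

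**Step 2: choice of the waves.** Choose $d'$, an integer $K$ and $J$ with
$$d<d'<m/2,\qquad K(m-2d')>2m,\qquad J=8m^2K.$$
Form $mJ$ groups of waves. Each group has $n_0$ waves for every pair $(p,\beta)$ with $p\in\mathcal P$ and $0\le\beta\le n_0$. Writing $(p_w,\beta_w)$ for the pair of wave $w$, choose the frequencies so that the numbers $\lambda_wF_*(p_w)$ are rationally independent.

Let $\chi_w=\psi_{p_w}v^{\beta_w}$, where $\psi_p$ is a cut-off equal to one near $p$. Take the support of $\psi_p$ so small that it contains no other location of a site, and that Assumption 1 holds for all $F$ near $F_*$.

Let $\mathcal B'\subset\mathcal B$ be the closed set of triples in which two sites have the same location whenever they do for the fixed triple. Let $\mathcal N$ be the intersection of $\mathcal B'$ with a product of closed neighbourhoods of $F_*$, $x_*$ and $y_*$. Choose these so small that, throughout the product:

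- Assumption 1 holds;
- the sites originally at $p$ stay in the interior of $\{\psi_p=1\}$, and the other sites stay outside $\operatorname{supp}\psi_p$;
- (10) holds.

The last requirement can be met because (9) is continuous in $F$ and in finitely many values of $x$ and $y$.

**Step 3: the projection of $\mathcal N$ is nowhere dense.** The projection is closed by Remark 1. Let $F$ belong to it, and take any $M>8mn_0$. We show that, for large $\omega$, some $F_\alpha$ lies outside it. Since $M$ is arbitrary, this proves the assertion. Constants below do not depend on $\omega$ or $\alpha$.

Put $r=\varepsilon^K$. For every $\alpha$ and every $(F_\alpha,x,y)\in\mathcal N$, apply the change of variable of Lemma 4 to $x$ and $y$. All the resulting functions $z$ satisfy (3) with the *same* $G$. For each of them, $\nabla F\circ\gamma_z$ is $O(\varepsilon\omega)$-close to the coefficients of the linearised equation along the original solution, which is $(T,d)$-contracting.

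Apply Lemma 3 with a slightly larger interval and $T_0=(K+1)k\tau+\max_j|t_j|$, where $k$ now comes from Lemma 4. The collection of all such $(\alpha,x,y)$ splits into $O(r^{-2d'})$ classes. Within each class, both transformed functions vary by $O(r)$ on $[-T_0,0]$.

Let $(\alpha,x,y)$ and $(\tilde\alpha,\tilde x,\tilde y)$ be in one class. By item 1 of Lemma 4, for $t\in[-T_0,0]$,
$$|x(t)-\tilde x(t)|\le Cr+C\varepsilon|\alpha-\tilde\alpha|+C\varepsilon\max_{[t-k\tau,t]}|x-\tilde x| .$$
Iterating $K$ times gives
$$|x-\tilde x|\le C(r+\varepsilon|\alpha-\tilde\alpha|)=O(\varepsilon)\quad\text{on each }[t_j-k\tau,t_j].$$
Fix a member $(\alpha^\circ,x^\circ,y^\circ)$ of the class. Insert the last estimate in $x=z-\Psi_\alpha(X)$, and use items 1 and 2 of Lemma 4. This gives
$$x(t_j)-\tilde x(t_j)=\varepsilon\sum_w\operatorname{Re}\big[(e^{\mathrm i\alpha_w}-e^{\mathrm i\tilde\alpha_w})E_w(X^\circ(t_j))\big]+O\big(r+\varepsilon^2|\alpha-\tilde\alpha|\big).$$
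The same holds for $y$, and the two left sides are equal. Define
$$W_w=\big(E_w(X^\circ(t_j))-E_w(Y^\circ(t_j))\big)_{j=1}^m ,$$
and let $\Gamma$ be as in Lemma 7. Subtracting the two relations yields
$$|\Gamma(\alpha)-\Gamma(\tilde\alpha)|\le Cr/\varepsilon+C\varepsilon|\alpha-\tilde\alpha| .\tag{11}$$

We check the other hypotheses of Lemma 7. By (5), $W_w=O(1/\omega)$. Since $\mathcal N\subset\mathcal B'$, the sites originally at $p$ still have a common location for $(x^\circ,y^\circ)$. Call its first coordinate $u_p$. For a wave with pair $(p,\beta)$ and a unit vector $c$, (5) gives
$$c\cdot W_w=e^{\mathrm i\omega\lambda_wu_p}\sum_{n=1}^{n_0}(\mathrm i\omega\lambda_w)^{-n}\ell_{p,\beta,n}(c)+O(\omega^{-n_0-1}),$$
with the forms evaluated at $(F,x^\circ,y^\circ)$. Each group has $n_0$ distinct frequencies for this pair, and the matrix $(\lambda_w^{-n})$ is invertible. By (10), each group therefore contains a wave with $|c\cdot W_w|\ge C^{-1}\omega^{-n_0}$. For large $\omega$ this exceeds $\delta=\varepsilon^{1/(8m)}$.

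Apply Lemma 7 to (11), with $s=\varepsilon^{1/4}$ and $\delta^J=r^m$. The phases occurring in one class lie in a set of probability $O(r^m\varepsilon^{-3m/2})$. The phases occurring in any class thus lie in a set of probability
$$O\big(r^{m-2d'}\varepsilon^{-3m/2}\big)=O\big(\varepsilon^{K(m-2d')-3m/2}\big),$$
which tends to zero. For large $\omega$, some $\alpha$ occurs in no class, as required.

**Step 4: conclusion.** The set $\mathcal B'$ is specified by $n_0$ and by a partition of finitely many sites. So there are countably many possible sets $\mathcal B'$. Each is a separable metric space, in which $\mathcal N$ is a neighbourhood of the triple it was built from. Countably many sets $\mathcal N$ therefore cover all the triples in $\mathcal B$ with $F$ regular and $x\ne y$. Step 3 and Lemma 1 prove the theorem for $\varrho=\infty$.

For finite $\varrho$, consider the $F\in C^\varrho$ that occur in a triple as above with $\max_{[-n,n]}|x-y|\ge1/n$. They form a closed set, by Remark 1. Its complement contains the generic smooth functions just obtained, which are dense in $C^\varrho$. So the set is nowhere dense for every $n$. ∎

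## 4. Derivative models and the fuzzy Taylor predictor

Fix a step $h>0$ and write $\mathbf y_x(t)=(x(t),x(t-h),\dots,x(t-(m-1)h))$. In this section $F\in C^\infty$ satisfies (R1), (R2) and the conclusion of Theorem 1 for every $m$, both with step $h$ and with step $\tau$. A generic $F$ does so.

**Theorem 2.** *Let $\Lambda$ be any compact invariant set of solutions.*

1. *If $m>2\dim_L\Lambda$, there are continuous functions $f,f_1,f_2,\dots$ on $\mathbb R^m$ such that, for all $x\in\Lambda$ and all $t$,*
$$x(t+h)=f(\mathbf y_x(t)),\qquad x^{(i)}(t)=f_i(\mathbf y_x(t)).$$
2. *There is a finite $\nu$ such that $x\mapsto(x(0),x'(0),\dots,x^{(\nu-1)}(0))$ embeds $\Lambda$ in $\mathbb R^\nu$. All $x\in\Lambda$ satisfy one ODE*
$$x^{(\nu)}=\mathcal F(x,x',\dots,x^{(\nu-1)}),$$
*with $\mathcal F$ continuous.*

*Proof.* For item 1, compose the inverse of the embedding in Theorem 1 with $x\mapsto x(h)$ or $x\mapsto x^{(i)}(0)$. Extend by Tietze's theorem and use invariance.

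For item 2, let $x,y\in\Lambda$ and $\Delta=x-y$. Then $\Delta'=a\Delta+b\,\Delta(\cdot-\tau)$, where
$$(a,b)=\int_0^1\nabla F\big(\gamma_y+s(\gamma_x-\gamma_y)\big)\,ds .$$
If $\Delta(0)=0$, variation of constants gives
$$\operatorname{ord}_0\Delta=1+\operatorname{ord}_0b+\operatorname{ord}_{-\tau}\Delta .\tag{12}$$
On the compact set $\{(x,y)\in\Lambda^2:x(0)=y(0)\}$, the order $\operatorname{ord}_0b$ is finite. For $x\ne y$ this follows from (12) and (R1), and for $x=y$ it is (R2). The order is upper semicontinuous, so it has a finite bound $N_0$.

Take $m>2\dim_L\Lambda$, which is possible by Lemma 2. If $x\ne y$, Theorem 1 with step $\tau$ gives a least $k\in\{0,\dots,m-1\}$ with $\Delta(-k\tau)\ne0$. Applying (12) at $0,-\tau,\dots,-(k-1)\tau$ gives $\operatorname{ord}_0\Delta\le(m-1)(N_0+1)$. So $\nu=1+(m-1)(N_0+1)$ gives an embedding, and $\mathcal F$ is obtained as in item 1. ∎

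The DFS of Salgado and Azevedo Perdicoúlis (2022) has the form
$$g(\mathbf y,s)=\frac{\sum_jA_j(\mathbf y)Q_j(s)P_j(s)}{\sum_jA_j(\mathbf y)Q_j(s)},$$
with membership functions $A_j$ and polynomials $P_j,Q_j$. We take the disturbance $s$ to be the lead time and $Q_j=1$, so that $g(\mathbf y,\cdot)$ equals its own Taylor polynomial. The iterated forecast feeds $g(\mathbf y,h)$ back as the newest input.

**Theorem 3.** *Let $\Lambda$ be compact and invariant, let $m>2\dim_L\Lambda$ and $d>\dim_L\Lambda$, and let $\nu\ge0$. For $0<\delta<1$ there is a DFS $g_\delta$, with $m$ inputs and triangular membership functions of mesh $\delta$, such that as $\delta\to0$:*

1. *$\sup_{x\in\Lambda}\|g_\delta(\mathbf y_x(0),\cdot)-x\|_{C^\nu[0,h]}\to0$;*
2. *over any fixed number of steps, the iterated forecast and its first $\nu$ derivatives converge to those of $x$, uniformly on $\Lambda$;*
3. *only $O(\delta^{-d})$ rules are fired by inputs from $\Lambda$.*

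*Proof.* Use the maximum norm on $\mathbb R^m$, and let $\mathcal Y=\{\mathbf y_x(0):x\in\Lambda\}$. By Theorem 1, the map $\mathbf y_x(0)\mapsto x\in C^\nu[0,h]$ has a modulus of continuity $\varpi$ on $\mathcal Y$.

Centre the rules at the points of $\delta\mathbb Z^m$ within distance $2$ of $\mathcal Y$, and use product inference. For rule $j$, choose $x_j\in\Lambda$ whose input vector is nearest to the centre, and a polynomial $P_j$ with $\|P_j-x_j\|_{C^\nu[0,h]}\le\delta$.

If $|\hat{\mathbf y}-\mathbf y_x(0)|\le e\le1$, every rule fired by $\hat{\mathbf y}$ has $|\mathbf y_{x_j}(0)-\mathbf y_x(0)|\le2e+2\delta$. The output is a convex combination of the $P_j$, so
$$\|g_\delta(\hat{\mathbf y},\cdot)-x\|_{C^\nu[0,h]}\le\varpi(2e+2\delta)+\delta .$$
The case $e=0$ is item 1, and induction on the number of steps gives item 2. Item 3 follows from Lemma 3 with $G=0$ and $r=\delta$. ∎

## 5. Example: the Mackey–Glass time-series

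The benchmark is (2) with
$$F_{MG}(u,v)=-0.1\,u+\frac{0.2\,v}{1+v^{10}} .$$
Let $F$ be sufficiently $C^1$-close to $F_{MG}$ on $[-2,2]^2$. Then $F(2,v)<0<F(-2,v)$ for $|v|\le2$. Histories with values in $[-2,2]$ remain there, and they are attracted to the compact set $\Lambda_F$ of all solutions with values in $[-2,2]$.

We have $\partial_uF_{MG}=-0.1$ and $|\partial_vF_{MG}|\le0.405$. Since $(0.405e^{0.9}-0.1)/0.9<0.9958$, Lemma 2 with $\beta=0.9$ gives
$$\dim_L\Lambda_F\le1+0.996\,\tau .$$
Dimension bounds of this kind for the Mackey–Glass equation are due to Anikushin (2023).

For any prescribed step and generic $F$ near $F_{MG}$, every $m\ge2\tau+2$ therefore gives an embedding of the whole attractor. For $\tau=17$ the dimension is below $18$. With the customary step $6$, the 36 values
$$x(t),\ x(t-6),\ \dots,\ x(t-210)$$
determine the series and all its derivatives.

The linear growth in $\tau$ cannot be improved. The equilibrium $x=1$ of $F_{MG}$ has characteristic equation $\lambda=-0.1-0.4e^{-\lambda\tau}$. As $\tau$ increases, a pair of roots enters the right half-plane at each value $(\arccos(-\frac14)+2\pi j)/\sqrt{0.15}$, $j\ge0$, and none leaves. There are thus at least $0.123\,\tau-1$ unstable roots, and they persist for nearby $F$. The corresponding local unstable manifold lies in $\Lambda_F$ (Hale and Verduyn Lunel, 1993). By invariance of domain, any embedding needs $m\ge0.123\,\tau-1$.

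## 6. Conclusions and future work

For a generic scalar delay equation, any prescribed set of more than $2\dim_L\Lambda$ samples of the solution determines it on $\Lambda$. The autoregressive and derivative models that fuzzy predictors approximate therefore exist, with a number of inputs that does not depend on the required accuracy.

The result is generic in the sense of Baire, as is Takens' theorem. It does not decide the case of the unperturbed Mackey–Glass equation. It also does not cover perturbations of the delayed feedback alone, since the waves depend on both variables. The four inputs of the usual benchmark are covered only on invariant sets with $\dim_L\Lambda<2$.

Three further questions remain open: whether the factor $2$ is optimal within the class (2), whether every $\nu>2\dim_L\Lambda$ works in Theorem 2, and whether the predictor is Hölder continuous. The last would give a rate in Theorem 3.
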